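\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1\linewidth}}

\title{A Short Proof of Global Exponential Convergence\\
for Two-Layer Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

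\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang and Peyr\'e that gradient flow
on a two-layer linear network with a Polyak--\L{}ojasiewicz predictor loss
converges exponentially from every initial covariance with positive support
gap. The proof starts from a symmetry: adding $c\,\Id$ to the Gram matrix of
one layer and subtracting it from that of the other does not change the
covariance dynamics. Since Gram matrices are positive semidefinite, this bounds
both layers from below. The classical length estimate for gradient flows then
gives global existence, the limit and the rates at once, and a scalar
inequality gives the rank of the limit. No conservation law, fundamental matrix
or eigenvalue computation is used. The theorem is obtained in full, singular
initializations included, and the bound for the weights improves to a sharp one.
\end{abstract}

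\section{Introduction}

A Polyak--\L{}ojasiewicz (PL) inequality for a loss $\ell(S)$ does not pass to
the factored loss $\ell(VU^\top)$, whose gradient can vanish away from the
minimum when the factors degenerate. \citet{ZP26} show that one number computed
at initialization, the support gap $g$ of the weight covariance, excludes this.
If $g>0$ and $\kappa$ is the PL constant, then the loss converges at rate
$2\kappa g$, the weights converge at rate $\kappa g$, and the covariance keeps
its rank in the limit.

We derive their theorem from the fact that different networks can have the same
predictor at all times. If the Gram matrices $UU^\top,VV^\top$ are replaced by
$UU^\top-c\,\Id$, $VV^\top+c\,\Id$ and the predictor is kept, the velocities of
these three matrices do not change. Whenever the shifted initial matrices belong
to a network, $U_tU_t^\top-c\,\Id$ is therefore a Gram matrix of that second
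network throughout training, so $U_tU_t^\top\succeq c\,\Id$. The support gap is
the length of the interval of such shifts $c$.

\paragraph{Related work}
The statement, the support gap and the covariance formulation below are those
of \citet{ZP26}. Their proof is built on the fundamental matrix of the flow,
which preserves an indefinite quadratic form. The shift symmetry can be read off
from their congruence formula, although they do not state it. Our point is that
it can be checked directly and then replaces that construction. We keep two of
their ideas: the dissipation inequality, and the use of an integrable predictor
gradient to preserve rank. Stacking the two factors into one Gram matrix is
standard; see for instance \citet{LLL21}.

The loss rate has an earlier source. The imbalance $U^\top U-V^\top V$ is
conserved \citep{ACH18,DHL18}, and \citet{MTVM21} bound the decay of the squared
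loss through two of its eigenvalues. By the spectral formula in
\citet[Section~2]{ZP26}, their \emph{level of imbalance} equals $g$.
\citet{MVM23} extend the method to PL losses and deeper networks, and
\citet{APA27} show that the resulting exponent is exact in the worst case.

Bounding the length of a gradient trajectory by a gradient inequality is a
classical argument \citep{Pol63,Loj84}; see \citet{BDLM10} and \citet{GBR21}.
We reprove the case we need.

\paragraph{Our contributions}
Section~\ref{sec:shift} states the shift symmetry
(Proposition~\ref{prop:shift}). Section~\ref{sec:convergence} states the
convergence theorem with improved constants (Theorem~\ref{thm:gf}) and compares
the argument with the two earlier ones. The whole proof is in
Appendices~\ref{app:shift} and~\ref{app:gf}. Beyond calculus and basic linear
algebra, it uses only existence, uniqueness and continuation for locally
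Lipschitz ODEs. We do not revisit the results of \citet{ZP26} on discrete steps,
residual networks or momentum.

\paragraph{Setup}
The factors are $U\in\R^{d_u\times n}$ and $V\in\R^{d_v\times n}$. Put
$m:=d_u+d_v$ and define the stacked weights, predictor and covariance by
\[
 W:=\begin{pmatrix}U\\V\end{pmatrix},\qquad S:=VU^\top,\qquad
 \Sigma:=WW^\top=\begin{pmatrix}UU^\top&S^\top\\S&VV^\top\end{pmatrix}.
\]
We absorb the width normalization into the weights: our $W$ is the matrix
$W/\sqrt n$ of \citet{ZP26}, and time is unchanged. Unmarked norms are Frobenius
or Euclidean.

\begin{assumption}[PL predictor loss]\label{ass:loss}
The loss $\ell:\R^{d_v\times d_u}\to\R$ has a locally Lipschitz gradient and a
finite infimum $\ell_\star$. For some $\kappa>0$, it satisfies
$\norm{\nabla\ell(S)}^2\ge2\kappa(\ell(S)-\ell_\star)$ for all $S$.
\end{assumption}

This includes the $L$-smooth PL losses of \citet{ZP26}.

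\section{Shift symmetry of the covariance flow}\label{sec:shift}

\paragraph{Gradient flow and its symmetry}
For any symmetric $m\times m$ matrix $\Sigma$ with lower-left block
$S\in\R^{d_v\times d_u}$, set
\[
 E:=\nabla\ell(S),\qquad
 G(\Sigma):=\begin{pmatrix}0&E^\top\\E&0\end{pmatrix},\qquad
 J:=\begin{pmatrix}\Id_{d_u}&0\\0&-\Id_{d_v}\end{pmatrix}.
\]
The \emph{factor flow} is the Euclidean gradient flow of
$W\mapsto\ell(VU^\top)$,
\begin{equation}\label{eq:factor}
 \dot W=-G(WW^\top)W,\qquad\text{that is,}\qquad
 \dot U=-E^\top V,\quad\dot V=-EU.
\end{equation}
The \emph{Bures equation}, posed on all symmetric matrices, is
\begin{equation}\label{eq:bures}
 \dot\Sigma=-G(\Sigma)\Sigma-\Sigma G(\Sigma).
\end{equation}
Both vector fields are locally Lipschitz. Each initial value thus has a unique
maximal forward solution, which is global if it stays bounded.

\begin{proposition}[Closure and shift symmetry]\label{prop:shift}
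Let $(\Sigma_t)_{0\le t<T}$ be a maximal solution of \eqref{eq:bures}.
\begin{enumerate}
\item[\textup{(i)}] If $\Sigma_0=W_0W_0^\top$, the factor flow from $W_0$ has
the same maximal interval $[0,T)$, and $\Sigma_t=W_tW_t^\top$. In particular,
$\Sigma_0\succeq0$ implies $\Sigma_t\succeq0$.
\item[\textup{(ii)}] For every $c\in\R$, the curve $\Sigma_t-cJ$ is also a
maximal solution of \eqref{eq:bures}.
\end{enumerate}
\end{proposition}

Part (i) is the usual closure property, which links the two equations. Applied
to the shifted solutions of part (ii), it also supplies the lower bounds needed
for convergence.

\paragraph{Support margins}
The useful shifts are those that leave the covariance positive semidefinite.

\begin{definition}[Support margins and gap; \citealp{ZP26}]\label{def:gap}
For $\Sigma\succeq0$, let
\[
 a_\pm(\Sigma):=\max\{a\ge0:\Sigma\mp aJ\succeq0\},\qquad
 g(\Sigma):=a_+(\Sigma)+a_-(\Sigma).
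\]
\end{definition}

The maxima exist: the two sets are closed, contain $0$, and are bounded by the
diagonal entries $\Sigma_{11}$ and $\Sigma_{mm}$ respectively.

\begin{remark}[Equivalent initializations]
By Proposition~\ref{prop:shift}, all the covariances $\Sigma_0-cJ$ with
$-a_-(\Sigma_0)\le c\le a_+(\Sigma_0)$ produce the same predictor trajectory.
For $\Sigma_0=\sigma^2\Id_m$, one end of this segment is
$\diag(2\sigma^2\Id_{d_u},0)$, a network whose output layer starts at zero.
\citet{ZP26} note that these two initializations have the same guaranteed rate.
In fact their predictors agree at every time, for every loss.
\end{remark}

\section{Linear convergence of gradient flow}\label{sec:convergence}

\paragraph{The convergence theorem}
Write $\Delta_t:=\ell(S_t)-\ell_\star$. The following statement contains the
main theorem of \citet[Section~3]{ZP26}.

\begin{theorem}[Convergence under a positive support gap]\label{thm:gf}
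Under Assumption~\ref{ass:loss}, let $\Sigma_0\succeq0$, possibly singular,
satisfy $g:=g(\Sigma_0)>0$. The solution of \eqref{eq:bures} exists for all
$t\ge0$, and
\begin{equation}\label{eq:rate}
 \Delta_t\le\Delta_0e^{-2\kappa gt}.
\end{equation}
It has a limit $\Sigma_\infty\succeq0$ with $\ell(S_\infty)=\ell_\star$ and
$\rank\Sigma_\infty=\rank\Sigma_0$. Every factor flow with
$W_0W_0^\top=\Sigma_0$, of any width, is global and has a limit $W_\infty$.
With $\rho_t:=\sqrt{2\Delta_t/(\kappa g)}$ and
$R:=\norm{\Sigma_0}_{\op}^{1/2}+\rho_0$,
\begin{equation}\label{eq:tails}
 \norm{W_t-W_\infty}\le\rho_t\le\rho_0e^{-\kappa gt},\qquad
 \sqrt2\,\norm{S_t-S_\infty}\le\norm{\Sigma_t-\Sigma_\infty}\le2R\rho_t.
\end{equation}
\end{theorem}

The proof has three steps. The two extreme shifts give a PL inequality for the
factored loss along the trajectory. The trajectory therefore has length at most
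$\rho_0$. Finally, finite length prevents any nonzero combination of neurons
from shrinking to zero.

\begin{remark}[Prefactors]\label{rem:prefactors}
Let $I_0:=\rho_0/\sqrt g=g^{-1}\sqrt{2\Delta_0/\kappa}$ and
$B_0:=\norm{\Sigma_0}_{\op}$. For the weights and the predictor,
\citet[Appendix~C.3]{ZP26} obtain the prefactors
\[
 \min\{\tr\Sigma_0,2B_0\}^{1/2}I_0e^{I_0}
 \qquad\text{and}\qquad 2B_0I_0e^{2I_0}.
\]
The bounds \eqref{eq:tails} allow $e^{I_0}$ to be replaced by $1$ in the first,
and $e^{2I_0}$ by $1+\sqrt2I_0$ in the second. The gain is large for small
initializations, since $I_0$ is proportional to $\sigma^{-2}$ when
$\Sigma_0=\sigma^2\Id_m$. The constant $1$ in $\norm{W_t-W_\infty}\le\rho_t$
cannot be lowered.
\end{remark}

\begin{remark}[Infinite width]\label{rem:measures}
If the neurons are drawn from any law $\mu_0$ with second moment $\Sigma_0$,
their law $\mu_t$ converges, and its $2$-Wasserstein distance to the limit is at
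most $\rho_t$.
\end{remark}

\paragraph{Comparison with earlier proofs}
The proof of \citet{ZP26} passes through the auxiliary matrix ODE
$\dot\Phi_t=-G(\Sigma_t)\Phi_t$, $\Phi_0=\Id$. The table shows what replaces
each stage.

\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}P{0.19}P{0.45}P{0.28}@{}}
\toprule
Conclusion & \citet{ZP26} & Here\\
\midrule
Lower bounds on $UU^\top$, $VV^\top$
 & Prove $\Phi_t^\top J\Phi_t=J$, invert to get $\Phi_tJ\Phi_t^\top=J$, and
   deduce $\Sigma_t-cJ=\Phi_t(\Sigma_0-cJ)\Phi_t^\top$
 & The vector field is unchanged by the shift\\
Global existence
 & Bound $\int\norm{E_t}\,\dd t$, then $\Phi_t$, then $\Sigma_t$
 & Bound the length of $W_t$\\
Limits and rates
 & Use these bounds to estimate the tails of $\Sigma_t$, $\Phi_t$, $S_t$
   and $W_t$
 & The same length bound\\
Rank of the limit
 & Show that $\Phi_t$ converges and that $\Phi_t^{-1}$ stays bounded
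 & One scalar inequality\\
\bottomrule
\end{tabular}
\end{center}

The saving in the middle two rows comes from applying the length argument to
$\norm{\dot W_t}$ instead of $\norm{E_t}$. No upper bound on the covariance is
then needed beforehand, which is also why the exponential prefactors disappear.

The route of \citet{MTVM21,MVM23} reaches \eqref{eq:rate} from the conserved
imbalance and eigenvalue inequalities. To obtain Theorem~\ref{thm:gf} that way,
one must also compare the level of imbalance with Definition~\ref{def:gap}. The
spectral formula of \citet{ZP26} does this, using Sylvester's law of inertia and
a limiting argument at singular covariances. Proposition~\ref{prop:shift}(ii)
replaces all of these steps and treats singular and nonsingular covariances alike.

\section{Conclusion}
The Bures equation is invariant under translation by $J$ and preserves the
positive semidefinite cone. A segment parallel to $J$ that starts in the cone
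therefore moves rigidly and stays in it. The support gap measures the longest
such segment through the initial covariance, and $\kappa g$ is a PL constant for
the factored loss along the trajectory. The convergence theorem follows by
integrating this one inequality.

\appendix
\clearpage
\section{Technical details and proofs}

\subsection{Closure and shift symmetry}\label{app:shift}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
(i) By the product rule, $W_tW_t^\top$ solves \eqref{eq:bures}, so it equals
$\Sigma_t$ for as long as $W_t$ exists. Since $\norm{W_t}^2=\tr\Sigma_t$, the
factor flow cannot blow up before $T$. For the last claim, take
$W_0=\Sigma_0^{1/2}$.

(ii) The shift does not change the off-diagonal blocks, so
$G(\Sigma-cJ)=G(\Sigma)$. Block multiplication gives $GJ+JG=0$. Hence the right
side of \eqref{eq:bures} takes the same value at $\Sigma-cJ$ as at $\Sigma$.
\end{proof}

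\subsection{Linear convergence}\label{app:gf}

\begin{proof}[Proof of Theorem~\ref{thm:gf}]
Fix any $W_0$ with $W_0W_0^\top=\Sigma_0$, and write $a_\pm:=a_\pm(\Sigma_0)$.
Let $[0,T)$ be the common maximal interval of $W_t$ and
$\Sigma_t=W_tW_t^\top$.

\medskip\noindent\emph{Step 1: loss.}
By Proposition~\ref{prop:shift}, the curves $\Sigma_t-a_+J$ and $\Sigma_t+a_-J$
solve \eqref{eq:bures}. They start positive semidefinite, so they remain so. The
upper-left block of the first and the lower-right block of the second give
$U_tU_t^\top\succeq a_+\Id$ and $V_tV_t^\top\succeq a_-\Id$. As
\eqref{eq:factor} is a gradient flow,
\begin{equation}\label{eq:key}
 -\dot\Delta_t=\norm{\dot W_t}^2
 =\norm{E_tU_t}^2+\norm{E_t^\top V_t}^2
 \ge g\norm{E_t}^2\ge2\kappa g\Delta_t.
\end{equation}
This proves \eqref{eq:rate} on $[0,T)$, and with it
$\rho_t\le\rho_0e^{-\kappa gt}$.

\medskip\noindent\emph{Step 2: length.}
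While $\Delta_t>0$, \eqref{eq:key} gives
$-\dot\rho_t=\norm{\dot W_t}^2/\sqrt{2\kappa g\Delta_t}\ge\norm{\dot W_t}$.
If $\Delta_t$ reaches zero, it stays there and $\dot W_t=0$ from then on. In
either case
\begin{equation}\label{eq:length}
 \int_t^T\norm{\dot W_s}\,\dd s\le\rho_t.
\end{equation}
Thus $\norm{W_t}_{\op}\le R$, so $T=\infty$, and $W_t$ has a limit with
$\norm{W_t-W_\infty}\le\rho_t$. Set $\Sigma_\infty:=W_\infty W_\infty^\top$.
The difference
\[
 \Sigma_t-\Sigma_\infty=(W_t-W_\infty)W_t^\top+W_\infty(W_t-W_\infty)^\top
\]
has norm at most $2R\rho_t$, and it contains $S_t-S_\infty$ and its transpose as
blocks. This proves \eqref{eq:tails}. By \eqref{eq:rate} and continuity,
$\ell(S_\infty)=\ell_\star$.

\medskip\noindent\emph{Step 3: rank.}
For $z\in\R^n$, the vector $w_t:=W_tz$ satisfies $\dot w_t=-G(\Sigma_t)w_t$, so
\[
 \Bigl|\frac{\dd}{\dd t}\norm{w_t}^2\Bigr|\le2\norm{E_t}\,\norm{w_t}^2.
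\]
By \eqref{eq:key} and \eqref{eq:length},
$\int_0^\infty\norm{E_t}\,\dd t\le\rho_0/\sqrt g=I_0$. Integrating gives
$e^{-I_0}\norm{W_0z}\le\norm{W_\infty z}\le e^{I_0}\norm{W_0z}$.
Hence $\ker W_\infty=\ker W_0$, and $\rank\Sigma_\infty=\rank\Sigma_0$.
\end{proof}

\subsection{Prefactors and infinite width}
This subsection is not needed for Theorem~\ref{thm:gf}.

\begin{proof}[Verification of Remark~\ref{rem:prefactors}]
We have $g\le(\Sigma_0)_{11}+(\Sigma_0)_{mm}\le\min\{\tr\Sigma_0,2B_0\}$ and
$\rho_0=\sqrt g\,I_0$. The prefactors in \eqref{eq:tails} therefore satisfy
\[
 \rho_0\le\min\{\tr\Sigma_0,2B_0\}^{1/2}I_0,\qquad
 \sqrt2R\rho_0\le2B_0I_0(1+\sqrt2I_0).
\]
For sharpness, take $d_u=d_v=n=1$, $\ell(s)=s^2/2$ and $\kappa=1$. The curve
$W_t=(\cosh\theta_t,\sinh\theta_t)^\top$ with
$\tanh\theta_t=e^{-t}\tanh\theta_0$ and $\theta_0>0$ solves \eqref{eq:factor}.
The matrix $\Sigma_0-cJ$ has positive trace and determinant $c-c^2$, so $g=1$.
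As $t\to\infty$, both $\norm{W_t-W_\infty}$ and
$\rho_t=\sinh\theta_t\cosh\theta_t$ are asymptotic to $e^{-t}\tanh\theta_0$.
\end{proof}

\begin{proof}[Verification of Remark~\ref{rem:measures}]
Choose $W_0$ of full column rank with $W_0W_0^\top=\Sigma_0$. A random neuron
$w_0\sim\mu_0$ lies almost surely in the range of $W_0$, so $w_0=W_0\xi$ with
$\mathbb E[\xi\xi^\top]=\Id$. Its trajectory under $\dot w_t=-G(\Sigma_t)w_t$ is
$w_t=W_t\xi$. Therefore
$\mathbb E\norm{w_t-W_\infty\xi}^2=\norm{W_t-W_\infty}^2\le\rho_t^2$.
\end{proof}

\end{document}
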